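\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb,amsthm,amsmath,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\H}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[DN neural operators at arbitrary contrast]{Sharp approximation theorem of neural operators for the Dirichlet-to-Neumann map at arbitrary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

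\begin{abstract}
We determine when the map from a conductivity to its Dirichlet-to-Neumann map (DN map) suffers from the curse of parametric complexity if no lower bound is imposed on the conductivity. Consider all positive conductivities in a H\"older ball of order $s$, in any dimension $d\ge2$. If $s>2$, accuracy $\eps$ is reached by neural operators of logarithmic depth and algebraic size. If $s=2$, the size needed is $\exp(\Theta(\eps^{-(d-1)/(2d)}))$. If $s<2$, no neural operator of finite rank gets below a fixed error. For $2<s\le4$ the optimal rank is $\eps^{-d/(s-2)}$. These lower bounds allow any depth, width, basis and continuous activation. For $s>4$ the optimal dimension of a linear encoder is $\eps^{-2d/s}$. The results rest on a sharp, contrast-independent modulus of continuity for the DN map, which we find for every $s>0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

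Iterative methods for Calder\'on's problem evaluate the forward map $\gamma\mapsto\Lambda_\gamma$ many times, which makes it attractive to replace this map by a neural operator. Whether that pays off depends on how large the surrogate must be. For general operators the size grows exponentially with the inverse of the accuracy, a phenomenon called the curse of parametric complexity \cite{LS}. Kow, Aspri, Francini and Wang \cite{KAFW} showed that the DN map escapes the curse in dimensions two and three under three hypotheses: $\gamma$ is bounded in a Sobolev space of order greater than $2+d/2$, it satisfies $\gamma\ge m>0$, and $\Delta\sqrt\gamma/\sqrt\gamma$ is small.

The last two hypotheses exclude nearly insulating regions, such as voids, cracks and membranes, which are among the main targets of impedance imaging. The log-Gaussian priors used for inversion in \cite{KAFW} do not respect any lower bound either. We therefore ask whether one surrogate of moderate size can serve for all contrasts at once. The answer depends on the smoothness of $\gamma$, and it changes at exactly two derivatives.

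\subsection{Related works}

Algebraic complexity bounds for elliptic solution operators are proved in \cite{KLM,La,MS}. For Calder\'on's problem there are qualitative approximation theorems in \cite{CMV,dHKLN}, while \cite{KAFW} is quantitative and is the work closest to ours. All of these assume uniform ellipticity. The low rank estimate of \cite{AN}, on which \cite{KAFW} is built, also has a constant proportional to the contrast. Results that are robust in the contrast are known when the geometry is prescribed, for instance for closely spaced inclusions \cite{BGW} and for coefficients that are constant on a fixed partition \cite{CDDS}. In our setting the geometry of the insulating region is part of the input.

The exponential lower bound of \cite{LS} asserts the existence of a hard operator within a smoothness class, and the lower bounds of \cite{Sch} concern families of equations. Ours concern one given operator, and in fact the power dissipated under one linear boundary voltage.

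Degenerate conductivities have been studied qualitatively through the question whether smooth functions are dense in the weighted energy space. This can fail \cite{Zh}, and fractal examples of such Lavrentiev phenomena are given in \cite{FMM,BDS}. Density holds if $\sqrt\gamma\in H^1$ \cite{RZ,CF}, and the device of cutting off the set where $\gamma$ is small comes from that literature. We are not aware of an earlier sharp modulus of continuity in this setting.

\subsection{Our results and contributions}

Let $\cS^s_M$ consist of all positive conductivities that equal one outside a fixed interior ball and have H\"older norm of order $s$ at most $M$. The order $s=2$ corresponds to $W^{2,\infty}$. The table summarizes Theorems~\ref{thm:mod} and~\ref{thm:main} for $M$ large. The middle column is the largest change of $\Lambda_\gamma$ caused by a change of $\gamma$ of size $\delta$ in $L^\infty$. The last column is the rank needed for uniform accuracy $\eps$, that is, the total number of integrals or sensor values computed by the operator.
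\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
smoothness & modulus of continuity & optimal rank\\ \hline
$0<s<2$ & $1$ & infinite\\
$s=2$ & $|\log\delta|^{-2d/(d-1)}$ & $\exp\big(\Theta(\eps^{-(d-1)/(2d)})\big)$\\
$2<s\le4$ & $\delta^{1-2/s}$ & $\eps^{-d/(s-2)}$\\
$s>4$ & $\delta^{1/2}$ & $\eps^{-2d/s}$ (linear encoders)
\end{tabular}
\end{center}
Every entry is both an upper and a lower bound. The rank $N$ is attained by a ReQU network of depth $O(\log N)$ and size $N^{O(1)}$. By Sobolev embedding, the last two rows give logarithmic depth and algebraic size on the class of \cite{KAFW} with the smallness condition, the lower bound $m$ and the restriction $d\le3$ all removed. The first two rows show that the remaining hypothesis, more than two derivatives, cannot then be dropped.

For $s>2$ the upper bound is reduced to an inequality for nonnegative functions of one variable, which we prove with the rescaling of Fefferman and Phong \cite{FP}. For $s=2$ we estimate the weighted capacity of the set where $\gamma$ is small. The exponent $2d/(d-1)$ comes from a porosity argument in the metric $\gamma^{-1/2}|dx|$, adapted from the work of Jones and Makarov \cite{JM} and Koskela and Rohde \cite{KR} on boundaries of H\"older domains.

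For the lower bounds we build two interlaced conducting trees that are joined at their leaves by many gates. Each gate consists of two switches in series. The DN map then detects whether two sets of switches have a large intersection. We show that an operator of small rank cannot do so, by combining the fooling set method of communication complexity \cite{KN} with the Borsuk--Ulam theorem. The latter is a standard tool for nonlinear widths \cite{DHM} and is also used in \cite{Sch}.

\section{The Dirichlet-to-Neumann map}

Let $B'\Subset B$ be balls in $\R^d$, $d\ge2$, with $B'$ centered at the origin. All functions are real. For $\gamma\in L^\infty(B)$ with positive essential infimum, let $u_f$ solve $\nabla\cdot(\gamma\nabla u_f)=0$ in $B$ with $u_f=f$ on $\partial B$. Then
\begin{equation}\label{dir}
\la\Lambda_\gamma f,f\ra=\int_B\gamma|\nabla u_f|^2=\min_{u|_{\partial B}=f}\int_B\gamma|\nabla u|^2,
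\end{equation}
so $\Lambda_\gamma$ is monotone in $\gamma$. We put $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$.

Write $s=k+\varsigma$ with $k\ge0$ an integer and $0<\varsigma\le1$, and let $\cC^s=C^{k,\varsigma}(\R^d)$. Thus $\cC^2=W^{2,\infty}$. For $M\ge1$ define
\[
\cS^s_M=\{\gamma\in\cC^s:\ \gamma>0,\ \|\gamma\|_{\cC^s}\le M,\ \gamma=1\text{ outside }B'\},
\]
and for $0<\delta\le1$ define
\[
\omega_s(\delta)=\begin{cases}
1,&0<s<2,\\
(1+|\log\delta|)^{-2d/(d-1)},&s=2,\\
\delta^{1-2/s},&2<s\le4,\\
\delta^{1/2},&s>4.
\end{cases}
\]
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,s,M,B,B'$ and the index $r$ below. They never depend on $\inf\gamma$.

\subsection{Low rank approximation}

We use the norms of \cite{AN,KAFW}. Let $\phi_j$, $j\ge0$, be the orthonormal eigenfunctions of $-\Delta_{\partial B}$, with eigenvalues $\lambda_j$ in increasing order. Fix $r\in\R$ and put $\phi_j^{(r)}=(1+\lambda_j)^{-r/2}\phi_j$. The space $\H_r$ has the orthonormal basis $b^{(r)}_{jk}=\phi_j^{(r)}\otimes\phi_k$, $j,k\ge1$, so that
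\[
\|T\|_{\H_r}^2=\sum_{j,k\ge1}\la T\phi_j^{(r)},\phi_k\ra^2 .
\]
The projection onto the indices $j,k\le J$ is denoted by $\pi_{JJ}$.

Choose balls $B_1,B_2,B_3$ concentric with $B$ such that $B'\Subset B_1\Subset B_2\Subset B_3\Subset B$. Let $v_f$ be the harmonic extension of $f$, and put $[f]=\|v_f\|_{H^1(B_3)}$. Since $v_{\phi_j}$ is a solid spherical harmonic of degree comparable to $j^{1/(d-1)}$, we have $[\phi_j]\le C\exp(-cj^{1/(d-1)})$. If $T$ is symmetric and $|\la Tf,f\ra|\le A[f]^2$ for all $f$, then $|\la Tf,g\ra|\le A[f][g]$ by polarization. Hence
\begin{equation}\label{lowrank}
\|T\|_{\H_r}\le CA,\qquad \|T-\pi_{JJ}T\|_{\H_r}\le CA\exp(-cJ^{1/(d-1)}).
\end{equation}
The next lemma shows that this applies to $\tilde\Lambda_\gamma$ at any contrast.

\begin{lemma}\label{lem:basic}
Let $\gamma\in L^\infty(B)$ have positive essential infimum and equal one outside $B_1$. Then, with $C$ independent of $\gamma$,
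\[
\|u_f\|_{L^\infty(B_2)}^2+\int_{B_2}\gamma|\nabla u_f|^2+|\la\tilde\Lambda_\gamma f,f\ra|\le C[f]^2 .
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(B_3)$ equal to one near $\overline{B_2}$. Write $u_f=v+z$ with $v=(1-\chi)v_f$ and $z\in H^1_0(B)$. The function $\Delta v$ is supported in $B_3\setminus B_2$ and has $L^2$ norm at most $C[f]$. Therefore
\[
\int_B\gamma|\nabla z|^2=\int_Bz\,\Delta v\le C[f]\,\|z\|_{L^2(B\setminus B_1)}\le C[f]\,\|\nabla z\|_{L^2(B\setminus B_1)} .
\]
As $\gamma=1$ in $B\setminus B_1$, this gives $\int_B\gamma|\nabla z|^2+\|z\|^2_{L^2(B\setminus B_1)}\le C[f]^2$. Near $\overline{B_2}$ we have $u_f=z$, and this function is harmonic near $\partial B_2$. The mean value property and the maximum principle give the bound in $L^\infty(B_2)$. Finally, $\la\Lambda_\gamma f,f\ra=\int_B|\nabla v|^2-\int_B\gamma|\nabla z|^2$, and the first term does not depend on $\gamma$.
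\end{proof}

\subsection{Dependence on the conductivity}

We need two facts about positive functions. They are proved in Appendices~\ref{appA} and~\ref{appB}.

\begin{lemma}\label{lem:log}
If $2<s\le4$, $\gamma\in\cS^s_M$ and $t>0$, then $\int|\nabla\log(\gamma+t)|^2\le Ct^{-2/s}$.
\end{lemma}

\begin{lemma}\label{lem:cap}
If $\gamma\in\cS^2_M$ and $n\ge4$ is real, there is a Lipschitz function $\zeta$ with values in $[0,1]$ that vanishes outside $B'$, equals one on $\{\gamma\le e^{-2n}\}$, and satisfies
\[
\int\gamma|\nabla\zeta|^2\le Cn^{-2d/(d-1)} .
\]
\end{lemma}

Fix $\chi_0\in C_c^\infty(B_1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B'$, and write $\gamma^t=\gamma+t\chi_0$.

\begin{proposition}\label{prop:upper}
For $s>0$, $\gamma\in\cS^s_M$ and $0<\delta\le1$,
\[
0\le\la(\Lambda_{\gamma^\delta}-\Lambda_\gamma)f,f\ra\le C\omega_s(\delta)[f]^2 .
\]
\end{proposition}

\begin{proof}
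The first inequality follows from \eqref{dir}. Lemma~\ref{lem:basic} gives the second when $s<2$ or $\delta\ge e^{-16}$. The case $s>4$ follows from the case $s=4$.

Let $2<s\le4$. Suppose that $a$ is positive and Lipschitz, $\nabla\cdot(a\nabla u)=0$, and $\phi$ is smooth with compact support. Testing the equation with $\phi^2u/a$ gives
\begin{equation}\label{cacc}
\|\phi\nabla u\|_{L^2}\le\|u\|_{L^\infty(\supp\phi)}\big(\|\phi\nabla\log a\|_{L^2}+2\|\nabla\phi\|_{L^2}\big).
\end{equation}
Apply this to $a=\gamma^t$ and its solution $u^t$, with $\phi\in C_c^\infty(B_2)$ equal to one on $B_1$. Outside $B'$ we have $|\nabla\log\gamma^t|\le C$. By Lemmas~\ref{lem:basic} and~\ref{lem:log},
\[
\frac{d}{dt}\la\Lambda_{\gamma^t}f,f\ra=\int\chi_0|\nabla u^t|^2\le Ct^{-2/s}[f]^2 .
\]
Integration over $0<t<\delta$ gives the claim.

Let $s=2$. Take $\zeta$ from Lemma~\ref{lem:cap} with $e^{-2n}=\sqrt\delta$. Let $u$ be the solution for $\gamma$, and put $v=(1-\zeta)u$. Testing the equation with $\zeta u$ and with $\zeta^2u$ yields
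\[
\int_B\gamma|\nabla v|^2-\int_B\gamma|\nabla u|^2=\int\gamma|\nabla(\zeta u)|^2=\int\gamma u^2|\nabla\zeta|^2\le C\omega_2(\delta)[f]^2 .
\]
Since $v=0$ on $\{\gamma\le\sqrt\delta\}$ and $v=u$ outside $B'$, we also have
\[
\delta\int_{B_1}|\nabla v|^2\le\sqrt\delta\int_{B_1}\gamma|\nabla v|^2\le C\sqrt\delta\,[f]^2 .
\]
Now use $v$ as a competitor in \eqref{dir} for $\gamma^\delta$.
\end{proof}

\subsection{A cavity with two terminals}

Our examples are placed in a thin insulating cavity whose ends are held at different potentials by the boundary voltage. Let $2w$ be the radius of $B'$, and put
\[
\be=d^{-1/2}(1,\dots,1),\qquad y=x\cdot\be,\qquad x'=x-y\be .
\]
Call $u$ \emph{admissible} if $u-y\in H^1_0(B)$. For bounded $\gamma\ge0$, let $E_\gamma(u)=\int_B\gamma|\nabla u|^2$ and let $\E(\gamma)$ be the infimum of $E_\gamma$ over admissible functions. For positive $\gamma$ this is $\la\Lambda_\gamma y,y\ra$, so
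\begin{equation}\label{entry}
|\E(\gamma_1)-\E(\gamma_2)|\le C\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{\H_r}\qquad(\gamma_1,\gamma_2\in\cS^s_M).
\end{equation}
If $0\le\gamma\le1$, then $\E((1-m)\gamma+m)$ decreases to $\E(\gamma)$ as $m\downarrow0$.

Let $\rho>0$ be small. Choose smooth functions $\beta_1(y)$ and $\beta_2(x')$ with values in $[0,1]$ as follows. The first is nondecreasing in $|y|$, vanishes for $|y|\le w$ and equals one for $|y|\ge w+\rho$. The second vanishes for $|x'|\le2\rho$ and equals one for $|x'|\ge3\rho$. A \emph{filling} is a measurable $g:\R^d\to[0,1]$ that vanishes for $|x'|>\rho$ and does not depend on $y$ in $\{|y|\ge w\}$. It defines the conductivity
\[
\gamma[g]=\beta_1+(1-\beta_1)(\beta_2+g).
\]
We have $g\le\gamma[g]\le1$. Moreover $\gamma[g]=1$ for $|x|\ge w+4\rho$, and $\gamma[g]=g$ in the \emph{cavity} $\{|y|<w,\ |x'|<2\rho\}$. A filling is \emph{split} if it vanishes outside two closed sets $U^\pm\subset\{|x'|\le\rho,\ \pm y\ge-w/2\}$ with $\dist(U^+,U^-)>0$.

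\begin{lemma}\label{lem:cavity}
Let $0<\eta<1/4$, and let $\rho$ be small enough in terms of $\eta,B,B'$. If $g_*$ is a split filling and $\gamma_*=\gamma[g_*]$, there are admissible functions $u_\nu$ with $E_{\gamma_*}(u_\nu)\to\E(\gamma_*)$ and
\begin{equation}\label{jump}
|u_\nu\mp w|\le2\eta w\quad\text{a.e. on }U^\pm\cap\{|y|\le w\}.
\end{equation}
\end{lemma}

\begin{proof}
Start with the minimizers $u_\nu$ for $(1-1/\nu)\gamma_*+1/\nu$. They form a minimizing sequence for $\gamma_*$, they are uniformly bounded, and comparison with $y$ shows that their energies are at most $|B|$. The derivative of $u_\nu-y$ along $\be$ has integral zero on almost every chord parallel to $\be$. Hence
\[
\int_{B\cap\{|x'|>3\rho\}}|\nabla(u_\nu-y)|^2=\int_{B\cap\{|x'|>3\rho\}}(|\nabla u_\nu|^2-1)\le C\rho^{d-1}.
\]
Poincar\'e's inequality on these chords and the uniform bound give $\|u_\nu-y\|^2_{L^2(B)}\le C\rho^{d-1}$. If $\rho\le\eta w/8$, then $u_\nu-y$ is harmonic for $|x|>(1+\eta/2)w$. So for small $\rho$ we have $|u_\nu-y|\le\eta w$ on the boundary of $B_\eta=\{|x|<(1+\eta)w\}$.

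Let $\underline u$ be a Lipschitz function equal to $\max(y,-w)$ outside the cavity and to $\pm w$ on $U^\pm\cap\{|y|\le w\}$. It exists by the assumptions on $U^\pm$. Then $\gamma_*\nabla\underline u=\Theta\be$, where $\Theta$ equals $0$, $\beta_2$ and $\gamma_*$ for $y<-w$, $|y|<w$ and $y>w$ respectively. Since $\Theta$ is nondecreasing in $y$, we have $\int\gamma_*\nabla\underline u\cdot\nabla\varphi\le0$ whenever $0\le\varphi\in H^1_0(B)$.

On $\partial B_\eta$ we have $\underline u-2\eta w\le u_\nu$. Thus $\varphi=(\underline u-2\eta w-u_\nu)_+\mathbf 1_{B_\eta}$ lies in $H^1_0(B)$, and
\[
E_{\gamma_*}(u_\nu+\varphi)-E_{\gamma_*}(u_\nu)=2\int\gamma_*\nabla\underline u\cdot\nabla\varphi-E_{\gamma_*}(\varphi)\le0 .
\]
We may therefore replace $u_\nu$ in $B_\eta$ by $\max(u_\nu,\underline u-2\eta w)$. In the same way we may then take the minimum with $\overline u+2\eta w$, where $\overline u$ is defined like $\underline u$ but with $\min(y,w)$ outside the cavity. The resulting sequence satisfies \eqref{jump}.
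\end{proof}

We record two consequences. As $u_\nu$ is minimizing,
\begin{equation}\label{orth}
\Big|\int\gamma_*\nabla u_\nu\cdot\nabla\varphi\Big|^2\le\big(E_{\gamma_*}(u_\nu)-\E(\gamma_*)\big)E_{\gamma_*}(\varphi)\qquad(\varphi\in H^1_0(B)).
\end{equation}
First, let $\gamma\ge\gamma_*$, let $u$ be admissible, and put $\varphi=u-u_\nu$. Then, as $\nu\to\infty$,
\begin{equation}\label{open}
E_\gamma(u)-\E(\gamma_*)=D_\nu+o(1),\qquad D_\nu:=\int\gamma_*|\nabla\varphi|^2+\int(\gamma-\gamma_*)|\nabla u|^2 .
\end{equation}
Second, suppose that $\gamma=\gamma_*$ outside an open set $V$. Let $\zeta$ be Lipschitz, supported in the cavity and equal to one on $V$. Let $v$ be Lipschitz with $v=\pm w$ on $U^\pm$. Then
\begin{equation}\label{closed}
\E(\gamma)\le\E(\gamma_*)+4\eta^2w^2\int\gamma_*|\nabla\zeta|^2+\int_V\gamma|\nabla v|^2 .
\end{equation}
To see this, put $z=u_\nu-v$ and use the competitor $u_\nu-\zeta z$, which equals $v$ on $V$. By \eqref{orth}, its $\gamma_*$-energy is $\E(\gamma_*)+E_{\gamma_*}(\zeta z)+o(1)$. Since $\gamma_*\nabla v=0$ in the cavity,
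\[
E_{\gamma_*}(\zeta z)=\int\gamma_*z^2|\nabla\zeta|^2+\int\gamma_*\nabla u_\nu\cdot\nabla(\zeta^2z).
\]
The first term is bounded by \eqref{jump}, and the second tends to zero by \eqref{orth}.

\subsection{Interlaced trees}

Let $\kappa_s(n)$ equal $1$ for $s<2$, $n^{-2d/(d-1)}$ for $s=2$, and $3^{-(s-2)n}$ for $s>2$. For $s\le4$ this is comparable to $\omega_s(3^{-sn})$.

\begin{proposition}\label{prop:tree}
For every $s>0$ there is $M_0=M_0(d,s,B,B')$ with the following property. For each integer $n\ge1$ there are $P\ge3^{dn}/2$ and smooth nonnegative functions $\gamma_0,h_i,h_i'$, $1\le i\le P$, such that $\bigcup_i\supp h_i$ and $\bigcup_i\supp h_i'$ are disjoint and
\[
\gamma_{a,b}:=\gamma_0+\sum_ia_ih_i+\sum_ib_ih_i'\in\cS^s_{M_0},\qquad\|\gamma_{a,b}-\gamma_0\|_{L^\infty}\le C3^{-sn}
\]
for all $a,b\in[0,1]^P$. If $a_ib_i=0$ for all $i$, and $a_i'=b_i'=1$ for at least $P/4$ indices, then
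\[
\E(\gamma_{a',b'})-\E(\gamma_{a,b})\ge c\,\kappa_s(n).
\]
\end{proposition}

\begin{proof}
Until $\eta$ and $\rho$ are fixed in Step 6, the constants $c,C$ depend only on $d$ and $s$. Constants with a subscript $\rho$ may also depend on $\rho,B,B'$. None depends on $n$.

\smallskip\noindent\emph{Step 1: the skeleton.}
Let $\ell_0=\rho/(2\sqrt d)$, $Q=[-\ell_0/2,\ell_0/2]^d$ and
\[
\ell_k=3^{-k}\ell_0,\qquad Z_k^\pm=\pm\ell_0/2+2\ell_k\Z .
\]
Then $Z^\pm_k\subset Z^\pm_{k+1}$ and $\dist(Z_k^+,Z_k^-)=\ell_k$. Each triadic subcube $q$ of $Q$ of generation $k$ has one corner $p^+(q)$ in $(Z_k^+)^d$ and the opposite corner $p^-(q)$ in $(Z_k^-)^d$. If $k\ge1$ and $\hat q$ is the parent of $q$, let $\Pi^\pm(q)\subset\hat q$ be the path from $p^\pm(\hat q)$ to $p^\pm(q)$ that changes one coordinate at a time, in the order $1,\dots,d$. Each of its $d$ edges has length $0$ or $2\ell_k$. Let $\Pi^\pm(Q)$ be the half-line $p^\pm(Q)\pm[0,\infty)\be$.

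If $q$ has generation $j$ and $q'$ has generation $k\le j$, then
\begin{equation}\label{sep}
\dist(\Pi^\pm(q),\Pi^\mp(q'))\ge\ell_j .
\end{equation}
By symmetry we take the upper signs. Let $k\ge1$, and compare edge $i$ of $\Pi^+(q)$ with edge $i'$ of $\Pi^-(q')$. If $i=i'$, any other coordinate lies in $Z_j^+$ on the first edge and in $Z_j^-$ on the second. If $i\ne i'$, we may assume that $k<j$ or $i'<i$, since otherwise we can exchange the two edges. Then $x_i\in Z^-_{j-1}$ on the second edge. On the first, $x_i$ is within $2\ell_j$ of $Z^+_{j-1}$, hence at least $\ell_j$ away from $Z^-_{j-1}$. Finally, if $k=0$, all coordinates are at most $-\ell_0/2$ on $\Pi^-(Q)$ and at least $-\ell_0/2+\ell_j$ on $\Pi^+(q)$.

\smallskip\noindent\emph{Step 2: thickening and pruning.}
For $0\le k\le n$ put
\[
r_k=\theta_k\ell_k,\qquad\theta_k=\theta\max\{n^{-1/(d-1)},\ (k+2)^{-2},\ (n-k+2)^{-2}\},
\]
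where $\theta=\theta(d)\le1/(500d)$ is small. Then $4/27\le r_{k+1}/r_k\le3/4$ and $\sum_k\theta_k^{d-1}\le C\theta^{d-1}$, and $\theta_0,\theta_n\in[\theta/4,\theta]$. Let $\Sigma_k$ be the union of all paths of generation $k$. Call $z\in Q$ \emph{good} if $\dist(z,\Sigma_k)>500d\,r_k$ for all $k\le n$. The other points have measure at most $C\sum_k\theta_k^{d-1}|Q|$, which is at most $|Q|/2$ for small $\theta$. Call a cube of generation at most $n$ \emph{active} if it contains a good point, and call the active cubes of generation $n$ \emph{leaves}. The number $P$ of leaves is at least $3^{dn}/2$.

Let $q$ be active of generation $j\ge1$, and suppose that the $r_k$-neighborhood of $\Sigma_k$ comes within $\ell_j$ of $\hat q$. Then $500d\,r_k<(3\sqrt d+1)\ell_j+r_k$, and so
\begin{equation}\label{thin}
r_k\le\ell_j/100 .
\end{equation}
Let $W^\pm$ be the union of the open $r_k$-neighborhoods of $\Pi^\pm(q)$ over all active $q$, where $k$ is the generation of $q$. By \eqref{sep} and \eqref{thin}, two such tubes of opposite signs and generations $k\le j$ are at least $\ell_j/2$ apart. Hence $\dist(W^+,W^-)>0$.

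\smallskip\noindent\emph{Step 3: the gates.}
Put $\ell=\ell_n$. For a leaf $q$, let $G_q$ be the open $r_n$-neighborhood of the diagonal from $p^-(q)$ to $p^+(q)$. Along each such diagonal the function
\[
t(x)=12\,\ell^{-1}\dist(x_1,Z_n^-)-6
\]
increases linearly from $-6$ to $6$, and every coordinate has distance $(6\mp t)\ell/12$ from $Z_n^\pm$. Every point of a path $\Pi^\pm$ of positive generation has a coordinate in $Z_n^\pm$, and the half-lines lie beyond the corners $p^\pm(Q)$. Using \eqref{thin}, we see that $G_q\cap\{\pm t\ge-5\}$ is at least $\ell/20$ away from $W^\mp$. The middle part $G_q^0=G_q\cap\{|t|<5\}$ lies in $q$, at least $\ell/20$ away from $\partial q$. It is thus separated from both trees and from all other gates.

Let $U=W^+\cup W^-\cup\bigcup_qG_q$ and $\mathsf d=\dist(\cdot,U^c)$. Let $\varrho$ be a regularized distance \cite[Ch.~VI, Theorem~2]{St}. It is smooth in $U$, vanishes elsewhere, and satisfies $c\,\mathsf d\le\varrho\le C\mathsf d$ and $|\partial^\alpha\varrho|\le C_\alpha\mathsf d^{1-|\alpha|}$. For $|y|\ge w/2$ the set $U$ is the cylinder $|x'|<r_0$. Using a cutoff in $y$, we may therefore assume that $\varrho=(r_0^2-|x'|^2)_+/r_0$ for $|y|\ge w$.

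Let $0<\mu\le1$, to be chosen below. Take a smooth $\psi:\R\to[\mu,1]$ with $\psi=\mu$ on $[-3,3]$, $\psi=1$ outside $[-4,4]$, and derivatives bounded independently of $\mu$. Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. We index $a$ and $b$ by the leaves and define
\[
g_{a,b}=\varrho^s\,\psi(t)\big[1-(1-a_q)\chi(t+1)-(1-b_q)\chi(t-1)\big]\quad\text{on }G_q^0,
\]
and $g_{a,b}=\varrho^s$ elsewhere. For small $\rho$ this is a filling. Since $\mathsf d\le C\ell$ on $G_q^0$, we have $|\partial^\alpha g_{a,b}|\le C_\alpha\mathsf d^{s-|\alpha|}$ in $U$. Hence $\|\gamma[g_{a,b}]\|_{\cC^s}\le C_\rho$.

Let $V=\bigcup_qG_q\cap\{|t|<2\}$. The filling $g_*=g_{a,b}\mathbf 1_{V^c}$ does not depend on $a,b$. It is split, with $U^\pm$ the closure of $W^\pm\cup\bigcup_q(G_q\cap\{\pm t\ge2\})$. We put $\gamma_*=\gamma[g_*]$ and introduce the total conductance of the gates,
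\[
\Gamma=3^{dn}\mu\,\ell^{s+d-2}=\mu\,\ell_0^d\,\ell^{s-2}.
\]

\smallskip\noindent\emph{Step 4: all gates blocked.}
Suppose that $a_qb_q=0$ for every leaf. We apply \eqref{closed}. Let $\zeta=\min\{1,(3-|t|)_+\}$ on each $G_q^0$ and $\zeta=0$ on the rest of $U$. Let $v=\pm w$ on $U^\pm$. In each gate let $v$ be a function of $t$ that passes from $-w$ to $w$ on an interval where $g_{a,b}=0$. Both functions are Lipschitz on $U$ and have suitable extensions. We obtain
\begin{equation}\label{blocked}
\E(\gamma[g_{a,b}])\le\E(\gamma_*)+C_1\eta^2w^2\Gamma,\qquad C_1=C_1(d,s).
\end{equation}

\smallskip\noindent\emph{Step 5: resistance of the trees.}
For $\varphi\in H^1_0(B)$ and $q$ active of generation $k$, let $\varphi_q^\pm$ be the mean of $\varphi$ over the ball of radius $r_k/2$ about $p^\pm(q)$. We claim that
\begin{equation}\label{poinc}
3^{-dn}\sum_{q\text{ leaf}}(|\varphi^+_q|+|\varphi^-_q|)\le C_\rho\big(\mathcal R\,E_{\gamma_*}(\varphi)\big)^{1/2},\qquad\mathcal R=\sum_{k=0}^n\ell_k^{2-s}\theta_k^{1-d-s}.
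\end{equation}
Consider the sign $+$. For $k\ge1$, let $T(q)$ be the $(r_k/2)$-neighborhood of $\Pi^+(q)$ together with the ball that defines $\varphi^+_{\hat q}$. Poincar\'e's inequality in that ball, followed by translation along the edges, gives
\[
|\varphi_q^+-\varphi^+_{\hat q}|\le Cr_k^{1-d}\int_{T(q)}|\nabla\varphi| .
\]
The sets $T(q)$ of generation $k$ have bounded overlap, and their union $T_k$ has measure at most $C\ell_0^d\theta_k^{d-1}$. On $T_k$ we have $\gamma_*\ge cr_k^s$. As the radii decrease geometrically, $\sum_kr_k^s\mathbf 1_{T_k}\le C\gamma_*$. A cube of generation $k$ contains at most $3^{d(n-k)}$ leaves, so
\begin{align*}
3^{-dn}\sum_{q\text{ leaf}}|\varphi_q^+-\varphi_Q^+|&\le C\sum_{k=1}^n3^{-dk}r_k^{1-d}\int_{T_k}|\nabla\varphi|\\
&\le C\Big(\sum_k3^{-2dk}r_k^{2-2d-s}|T_k|\Big)^{1/2}\Big(\sum_kr_k^s\int_{T_k}|\nabla\varphi|^2\Big)^{1/2}.
\end{align*}
This is at most $C_\rho(\mathcal RE_{\gamma_*}(\varphi))^{1/2}$. Integration along $\be$ up to $\partial B$, inside the tube about $\Pi^+(Q)$, gives $|\varphi^+_Q|\le C_\rho E_{\gamma_*}(\varphi)^{1/2}$. This proves \eqref{poinc}.

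In the maximum defining $\theta_k$, use the second entry if $s<2$, the first if $s=2$, and the third if $s>2$. This gives
\begin{equation}\label{res}
\ell^{2-s}\le\mathcal R\le C_\rho/\kappa_s(n).
\end{equation}
For $s=2$, for instance, $\mathcal R\le C(n+1)n^{(d+1)/(d-1)}$.

\smallskip\noindent\emph{Step 6: many gates conducting.}
Suppose that $a_q=b_q=1$ for at least $P/4\ge3^{dn}/8$ leaves. Let $u$ be admissible, and use the notation of \eqref{open} with $\gamma=\gamma[g_{a,b}]$. For each of these leaves, $\gamma\ge c\mu\ell^s$ in the $(r_n/2)$-neighborhood of the diagonal. Let $m_q^\pm$ denote the mean over its cross-section $\{t=\pm2\}$. By \eqref{jump}, $m_q^+(u_\nu)-m_q^-(u_\nu)\ge w$. We write $u_\nu=u-\varphi$ and apply the Poincar\'e and trace inequalities on the three convex pieces into which the cross-sections cut this neighborhood. We get
\[
w\le C(\mu\ell^{s+d-2})^{-1/2}\Big(\int_{G_q\cap V}\gamma|\nabla u|^2+\int_{G_q}\gamma_*|\nabla\varphi|^2\Big)^{1/2}+|\varphi_q^+|+|\varphi_q^-| .
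\]
The gates have bounded overlap. Summing over these leaves and using \eqref{poinc}, we find
\[
w/8\le C(D_\nu/\Gamma)^{1/2}+C_\rho(\mathcal RD_\nu)^{1/2}.
\]
Choose $\mu$ so that $\Gamma=\min\{C_\rho^{-2},\ell_0^d\}/\mathcal R$. Then $\mu\le1$ by \eqref{res}, and $D_\nu\ge c_1w^2\Gamma$ with $c_1=c_1(d,s)$. By \eqref{open},
\begin{equation}\label{conducting}
\E(\gamma[g_{a,b}])\ge\E(\gamma_*)+c_1w^2\Gamma .
\end{equation}
Now fix $\eta$ with $C_1\eta^2\le c_1/2$, and then fix $\rho$. The bounds \eqref{blocked} and \eqref{conducting} differ by at least $c_1w^2\Gamma/2\ge c\,\kappa_s(n)$.

It remains to make the conductivities positive and smooth. Replace each $\gamma$ by $(1-m)\gamma+m$. This preserves \eqref{conducting}. For small $m$ it changes \eqref{blocked} by as little as we wish, uniformly, because every blocked state is dominated by one of the finitely many blocked states with $a,b\in\{0,1\}^P$. With $m$ fixed, convolve with a mollifier of small radius. This does not increase the $\cC^s$ norm, and it changes $\E$ uniformly little. The family remains affine in $(a,b)$. The parts multiplying $a$ and $b$ had disjoint compact supports, in $\{t<0\}$ and $\{t>0\}$, and their supports remain disjoint. Their sum is at most $C\ell^s$.
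\end{proof}

\subsection{Thin walls}

For $s>4$ a single wall with a quadratic profile is more sensitive than the trees. We enlarge $M_0$ if necessary.

\begin{proposition}\label{prop:wall}
Let $s>4$, and let $\mathcal L:C^\infty(\overline B)\to\R^N$ be linear. There are smooth $\gamma_1,\gamma_2\in\cS^s_{M_0}$ with
\[
\mathcal L\gamma_1=\mathcal L\gamma_2,\qquad\|\gamma_1-\gamma_2\|_{L^\infty}\le N^{-s/d},\qquad\E(\gamma_1)-\E(\gamma_2)\ge cN^{-s/(2d)}.
\]
\end{proposition}

\begin{proof}
We use small parameters $\eta,\lambda,\rho,c_0$, fixed in this order at the end. Until then $c$ and $C$ do not depend on them. Let $h=c_0N^{-1/d}$ and $\delta=h^s$. Take a grid of cubes of side $h$ with one axis along $\be$, and consider the $K$ cubes contained in $\{|x'|<\rho/2,\ |y|<w/4\}$. For small $c_0$ they form identical layers, each with a number of cubes comparable to $(\rho/h)^{d-1}$, and $\lambda K\ge N+1$. In the $i$th cube take a rescaled bump function $0\le\chi_i\le1$ that equals one on the concentric cube of side $h/2$. Put $b_\xi=\delta\sum_i\xi_i\chi_i^2$.

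The polytope
\[
\Big\{\xi\in[0,1]^K:\ \mathcal Lb_\xi=\mathcal Lb_{\lambda\mathbf 1},\ \sum_i\xi_i=\lambda K\Big\}
\]
is nonempty. A vertex $\xi$ has at most $N+1$ coordinates in $(0,1)$, hence at most $2\lambda K$ nonzero coordinates. Choose a layer in which the proportion of nonzero coordinates is at most $2\lambda$, and let $y=\tau$ be its midplane.

Let $\vartheta:\R\to[0,1]$ be smooth and positive away from $0$, with $\vartheta(y)=y^2$ near $0$ and $\vartheta=1$ for $|y|\ge w/2$. Let $0\le\psi(x')\le1$ be smooth, supported in $|x'|<\rho$ and equal to one for $|x'|\le\rho/2$. With $g=\psi(x')\vartheta(y-\tau)$ and a small $m>0$, put
\[
\gamma_0=(1-m)\gamma[g]+m,\qquad\gamma_1=\gamma_0+b_{\lambda\mathbf 1},\qquad\gamma_2=\gamma_0+b_\xi .
\]
The $\cC^s$ norms are bounded independently of $N$, so only the energy gap needs proof.

Let $\sigma=\sqrt{\lambda\delta}\le h/4$, $V=\{|y-\tau|<\sigma,\ |x'|<\rho\}$ and $\gamma_*=\gamma[g\mathbf 1_{V^c}]$. Consider a chord parallel to $\be$ through a set $\{\chi_i=1\}$ of the chosen layer, meeting its central cube. On it, $\gamma_1-\gamma_*\ge\sigma^2$ in $V$ and $\gamma_*\ge\vartheta(y-\tau)$ elsewhere. The reciprocals of these weights have total integral at most $C/\sigma$. On almost every such chord, \eqref{jump} gives
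\[
w\le\int_{|y-\tau|<\sigma}|\partial_yu|\,dy+\int_{|y-\tau|>\sigma}|\partial_y\varphi|\,dy
\]
in the notation of \eqref{open}. By Cauchy--Schwarz and integration over the chords,
\begin{equation}\label{w1}
\E(\gamma_1)\ge\E(\gamma_*)+c\rho^{d-1}\sigma .
\end{equation}

Next apply \eqref{closed} to $\gamma[g]$. On $|x'|\le\rho$, let $\zeta$ fall linearly from one to zero for $\sigma<|y-\tau|<2\sigma$. Let $v$ pass linearly from $-w$ to $w$ for $|y-\tau|<\sigma'$, and let $\sigma'\to0$. For small $m$ we obtain
\begin{equation}\label{w2}
\E(\gamma_0)\le\E(\gamma_*)+C\eta^2\rho^{d-1}\sigma .
\end{equation}

Let $\phi$ be the sum of those $\chi_i$ in the chosen layer for which $\xi_i\ne0$, and put $a_t=\gamma_0+t\phi^2$. On $\supp\phi$ we have $a_t=(1-m)(y-\tau)^2+m+t\phi^2$, and so
\[
\phi|\nabla\log a_t|\le C((y-\tau)^2+t)^{-1/2}+C/h .
\]
By \eqref{cacc} and the maximum principle, $\frac d{dt}\E(a_t)\le C\lambda\rho^{d-1}(t^{-1/2}+h^{-1})$. Hence $\E(a_\delta)\le\E(\gamma_0)+C\sqrt\lambda\,\rho^{d-1}\sigma$. In the other layers $\gamma_0\ge ch^2$, so $\gamma_2\le(1+Ch^{s-2})a_\delta$ everywhere. With \eqref{w2}, this gives
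\[
\E(\gamma_2)\le\E(\gamma_*)+C(\eta^2+\sqrt\lambda)\rho^{d-1}\sigma+Ch^{s-2}.
\]
Compare this with \eqref{w1}. Fix $\eta$ and $\lambda$ small, and then fix $\rho$. Since $s>4$, we have $h^{s-2}=o(h^{s/2})$, and the last term is absorbed when $c_0$ is small.
\end{proof}

We can now determine the modulus of continuity of the forward map.

\begin{theorem}\label{thm:mod}
Let $d\ge2$, $s>0$ and $M\ge M_0$. For $0<\delta\le1$,
\[
c\,\omega_s(\delta)\le\sup\big\{\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{\H_r}:\ \gamma_1,\gamma_2\in\cS^s_M,\ \|\gamma_1-\gamma_2\|_{L^\infty}\le\delta\big\}\le C\omega_s(\delta).
\]
The upper bound holds for every $M\ge1$.
\end{theorem}

\begin{proof}
We have $\gamma_1\le\gamma_2+\delta\chi_0$ and $\gamma_2\le\gamma_1+\delta\chi_0$. Monotonicity, Proposition~\ref{prop:upper} and \eqref{lowrank} give the upper bound. For the lower bound we use \eqref{entry}. If $s\le4$, take $\gamma_{\mathbf0,\mathbf0}$ and $\gamma_{\mathbf1,\mathbf1}$ from Proposition~\ref{prop:tree}, with the least $n\ge1$ such that $C3^{-sn}\le\delta$. If $s>4$, use Proposition~\ref{prop:wall} with $\mathcal L=0$ and $N=\lceil\delta^{-d/s}\rceil$.
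\end{proof}

\section{Neural operators and parametric complexity}

A neural operator alternates pointwise operations with integrals over the domain. The following definition counts the integrals and leaves everything else free. Let $C^\infty_+$ denote the positive functions in $C^\infty(\overline B)$.

\begin{definition}[Rank of a neural operator]\label{def:rank}
A functional $F$ on $C^\infty_+$ is \emph{local} if
\[
F(\gamma+h+h')=F(\gamma+h)+F(\gamma+h')-F(\gamma)
\]
for all smooth $h,h'\ge0$ with disjoint supports. A map $\G:C^\infty_+\to\H_r$ has \emph{rank} at most $N$ if
\[
\G(\gamma)=\Psi(I_1,\dots,I_N),\qquad I_k=F_k(\gamma;I_1,\dots,I_{k-1}),
\]
where $\Psi$ is arbitrary and each $F_k:C^\infty_+\times\R^{k-1}\to\R$ is continuous and local in its first argument. We say that $\G$ has a \emph{linear encoder} of dimension $N$ if $\G=\Psi\circ\mathcal L$ with $\mathcal L:C^\infty(\overline B)\to\R^N$ linear.
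\end{definition}

\begin{remark}
\begin{enumerate}
\item[(i)] Linear functionals are local. So is the integral of any function of $x$, $\gamma(x)$ and the derivatives of $\gamma$ at $x$. Liftings that use $\log\gamma$, $\gamma^{-1/2}$ or $\Delta\sqrt\gamma$ are therefore allowed.
\item[(ii)] In the notation of \cite{KAFW}, the operators defined there have rank at most $JN_1\sum_\ell d_\ell+J^2+dN_2+N_3$, for any continuous activation and any weights. A Fourier neural operator has rank at most a constant times the product of its depth, its width and its number of modes, plus the number of output integrals.
\item[(iii)] DeepONet and PCA-Net have linear encoders, whose dimension may be taken to be at most the number of nonzero weights \cite{LS}. Any architecture that reads $\gamma$ on a fixed grid of $N$ points has rank at most $N$. Kernels of infinite rank acting in the continuum are not covered.
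\end{enumerate}
\end{remark}

For the upper bound it is enough to use operators of the form
\begin{equation}\label{arch}
\G(\gamma)=\sum_{j,k=1}^J\mathcal N_{jk}\big(\gamma(x_1),\dots,\gamma(x_N)\big)\,b^{(r)}_{jk},
\end{equation}
where $x_1,\dots,x_N$ are fixed points and $\mathcal N$ is a network with the ReQU activation $\sigma_2(t)=\max(t,0)^2$. Its size is the number of nonzero weights and biases.

\begin{theorem}[Approximation at arbitrary contrast]\label{thm:main}
Let $d\ge2$, $r\in\R$, $s>0$ and $N\ge2$.
\begin{enumerate}
\item[(i)] If $s\ge2$ and $M\ge1$, there is an operator \eqref{arch} of depth at most $C\log N$ and size at most $N^C$, with $J\le C(\log N)^{d-1}$, such that
\[
\sup_{\gamma\in\cS^s_M}\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\H_r}\le C\omega_s(N^{-s/d}).
\]
\item[(ii)] If $s\le4$ and $M\ge M_0$, every $\G$ of rank at most $N$ satisfies
\begin{equation}\label{lower}
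\sup_{\gamma\in\cS^s_M\cap C^\infty}\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\H_r}\ge c\,\omega_s(N^{-s/d}).
\end{equation}
\item[(iii)] If $s>4$ and $M\ge M_0$, then \eqref{lower} holds for every $\G$ with a linear encoder of dimension $N$. For a general $\G$ of rank at most $N$, it holds with $cN^{-(s-2)/d}$ on the right.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:basic} and \eqref{lowrank}, we may take $\G=0$ when $N$ is bounded. For large $N$, piecewise Lagrange interpolation of degree $\lceil s\rceil-1$ on a cubic grid covering $B'$ gives a function $\mathcal I\gamma$, affine in $N$ point values, with
\[
\|\mathcal I\gamma-\gamma\|_{L^\infty(B')}\le\delta:=CN^{-s/d}\le1/3 .
\]
Put $\hat\gamma=\mathcal I\gamma+2\delta$ in $B'$ and $\hat\gamma=1$ elsewhere. Then $\delta\le\hat\gamma\le M+1$ and $\gamma\le\hat\gamma\le\gamma^{3\delta}=\gamma+3\delta\chi_0$.

Let $\Phi_1,\dots,\Phi_K$ be the first Dirichlet eigenfunctions of $B$, normalized by $\|\nabla\Phi_i\|_{L^2}=1$, where $K=\lceil\delta^{-2d}\rceil$. Define
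\[
A_{il}=\int\hat\gamma\nabla\Phi_i\cdot\nabla\Phi_l,\qquad(p_f)_i=\int(\hat\gamma-1)\nabla v_f\cdot\nabla\Phi_i,
\]
\[
\la Tf,g\ra=\int(\hat\gamma-1)\nabla v_f\cdot\nabla v_g-p_f^{\mathsf T}A^{-1}p_g .
\]
Then $\la(T+\Lambda_1)f,f\ra$ is the minimum of $\int_B\hat\gamma|\nabla(v_f+z)|^2$ over the span of the $\Phi_i$. Let $u=v_f+z$ be the exact solution for $\gamma^{3\delta}$, and let $z_K$ be the projection of $z$ onto this span. By \eqref{dir},
\[
\la\tilde\Lambda_\gamma f,f\ra\le\la Tf,f\ra\le\la\tilde\Lambda_{\gamma^{3\delta}}f,f\ra+(M+1)\|\nabla(z-z_K)\|_{L^2}^2 .
\]
Since $\Delta z=-\nabla\log\gamma^{3\delta}\cdot\nabla u$, Lemma~\ref{lem:basic} gives $\|\Delta z\|_{L^2}^2\le C\delta^{-3}[f]^2$. By Weyl's law,
\[
\|\nabla(z-z_K)\|^2_{L^2}\le CK^{-2/d}\|\Delta z\|^2_{L^2}\le C\delta[f]^2 .
\]
Proposition~\ref{prop:upper} now shows that $|\la(T-\tilde\Lambda_\gamma)f,f\ra|\le C\omega_s(\delta)[f]^2$.

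We invert $A$ by repeated squaring, as in \cite{KPRS}. The matrix $X=I-A/(M+1)$ satisfies $0\le X\le(1-\delta/(M+1))I$, and
\[
Y_L:=\frac1{M+1}\prod_{i=0}^{L-1}(I+X^{2^i})=A^{-1}(I-X^{2^L}).
\]
Thus $\|Y_L-A^{-1}\|\le\delta$ for some $L\le C\log N$. As $|p_f|\le C[f]$, replacing $A^{-1}$ by $Y_L$ changes $\la Tf,f\ra$ by at most $C\delta[f]^2$. Let $T_L$ be the resulting operator, and put $\G(\gamma)=\pi_{JJ}T_L$ with $J=\lceil C(\log N)^{d-1}\rceil$. The error bound follows from \eqref{lowrank} and Lemma~\ref{lem:basic}.

The entries of $A$ and $p_f$, and the first term of $\la Tf,g\ra$, are affine in the point values. The coefficients of $\G(\gamma)$ are obtained from them by $O(L)$ sums and products of matrices with at most $\max(K,J)$ rows and columns. Four ReQU neurons represent the product of two numbers, or the identity, exactly \cite{LTY}. This gives the depth and the size.

\smallskip
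(ii) Let $n$ be the least integer with $3^{dn}\ge8N$, and take the family of Proposition~\ref{prop:tree}. Then $P\ge4N$. For $\xi,\xi'\in[-1,1]^P$ put
\[
h(\xi)=\sum_i(\xi_i)_+h_i,\qquad h'(\xi')=\sum_i(-\xi_i')_+h_i',\qquad\gamma(\xi,\xi')=\gamma_0+h(\xi)+h'(\xi').
\]
By locality, the numbers computed by $\G$ on this input split as $I_k=H_k+H_k'$, where
\[
H_k=F_k(\gamma_0+h(\xi);I_{<k}),\qquad H_k'=F_k(\gamma_0+h'(\xi');I_{<k})-F_k(\gamma_0;I_{<k}).
\]
The vector $\mathcal T(\xi,\xi')=(H_k,H_k')_{k\le N}\in\R^{2N}$ depends continuously on $(\xi,\xi')$.

We use the map of Hobby and Rice \cite{HR}. For $z$ in the unit sphere of $\R^{2N+1}$, cut $[0,P]$ into consecutive intervals of lengths $Pz_j^2$. Consider the step function equal to $\operatorname{sign}z_j$ on the $j$th interval, and let $\xi_i(z)$ be its integral over $[i-1,i]$. The map $z\mapsto\xi(z)$ is continuous and odd, and all but at most $2N$ coordinates of $\xi(z)$ are $\pm1$. By the Borsuk--Ulam theorem, some $\xi=\xi(z)$ satisfies
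\[
\mathcal T(\xi,\xi)=\mathcal T(-\xi,-\xi).
\]
After a change of sign, at least $P/4$ coordinates of $\xi$ equal $1$.

We claim that $\mathcal T(\xi,-\xi)=\mathcal T(\xi,\xi)$. Suppose that $I_{<k}$ is the same for the three inputs $(\xi,\xi)$, $(-\xi,-\xi)$ and $(\xi,-\xi)$. Then
\[
H_k(\xi,-\xi)=H_k(\xi,\xi),\qquad H_k'(\xi,-\xi)=H_k'(-\xi,-\xi)=H_k'(\xi,\xi),
\]
and the claim follows by induction. Hence $\G$ takes the same value at $\gamma(\xi,\xi)$ and at $\gamma(\xi,-\xi)$. For the first conductivity, $a_ib_i=0$ for all $i$. For the second, $a_i=b_i=1$ for at least $P/4$ indices. By Proposition~\ref{prop:tree} and \eqref{entry}, the error of $\G$ at one of them is at least $c\,\kappa_s(n)$. This proves (ii).

\smallskip
(iii) The first assertion follows from Proposition~\ref{prop:wall} and \eqref{entry}. The argument for (ii) is valid for every $s$ and gives the second.
\end{proof}

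Solving $\omega_s(N^{-s/d})\asymp\eps$ for $N$ gives the last column of the table in the introduction. In particular, for $M\ge M_0$ and small $\eps$, the least size $S(\eps)$ of an operator \eqref{arch} with error $\eps$ on the $W^{2,\infty}$ class $\cS^2_M$ satisfies
\[
c\,\eps^{-\frac{d-1}{2d}}\le\log S(\eps)\le C\eps^{-\frac{d-1}{2d}} .
\]

\begin{remark}
\begin{enumerate}
\item[(i)] The lower bounds are already visible at finite contrast. Let $2\le s\le4$, and suppose that $\G$ has rank $N$ and error $\eps$ on $\{\gamma\in\cS^s_M:\gamma\ge m\}$. The map $\gamma\mapsto\G((1-m)\gamma+m)$ also has rank at most $N$. Theorems~\ref{thm:mod} and~\ref{thm:main} then give $\eps\ge c\,\omega_s(N^{-s/d})-C\omega_s(m)$. So a contrast polynomial in $N$ is enough.
\item[(ii)] Some condition $M\ge M_0$ is needed for the lower bounds, since for $M$ close to one all conductivities in $\cS^s_M$ are close to one.
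\item[(iii)] Two questions remain open. For $s>2$ we have not found the optimal exponent of the size, as opposed to the rank. For $s>4$ we do not know whether nonlinear encoders can improve on $\eps^{-2d/s}$.
\end{enumerate}
\end{remark}

\appendix

\section{Nonnegative functions of one variable}\label{appA}

We prove Lemma~\ref{lem:log}. By Fubini's theorem it suffices to treat the restriction $g$ of $\gamma$ to a line parallel to a coordinate axis. Thus $g\ge0$, $\|g\|_{\cC^s}\le M$, and $g=1$ outside an interval of bounded length. We claim that
\begin{equation}\label{sub}
\int_{\{g\le\tau\}}(g'')_+\le C\tau^{1-2/s}\qquad(\tau>0).
\end{equation}
Given this, an integration by parts yields the lemma:
\[
\int\frac{(g')^2}{(g+t)^2}=\int\frac{g''}{g+t}\le\int_0^\infty\Big(\int_{\{g\le\tau\}}(g'')_+\Big)\frac{d\tau}{(\tau+t)^2}\le Ct^{-2/s}.
\]

To prove \eqref{sub}, it is enough to show that each component $I$ of the open set $\{g''>0\}$ contributes at most $C\tau^{1-2/s}|I|$. By convexity, $I_\tau=I\cap\{g\le\tau\}$ is an interval, which we may assume nonempty. Write $\sup_{I_\tau}g''=h^{s-2}$, and let $K\ge1$ be a large constant. If $h^s\le K\tau$, there is nothing to prove. Assume $h^s>K\tau$. The supremum is attained at some $x_0\in I_\tau$, because $g''$ vanishes at the ends of $I$.

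The function $G(z)=h^{-s}g(x_0+hz)$ is nonnegative, with $G(0)\le1$ and $G''(0)=1$, and its H\"older seminorm of order $s$ is at most $M$. If $s>3$, Taylor's formula and $G\ge0$ give
\[
G'(0)z+G'''(0)z^3/6\ge-C\qquad(|z|\le1).
\]
This polynomial is odd, so it is bounded on $[-1,1]$, and hence $|G'''(0)|\le C$. For all $2<s\le4$ it follows that $G''\ge1/2$ on some interval $[-c,c]$, with $c$ independent of $K$. Thus $g''\ge h^{s-2}/2$ for $|x-x_0|\le ch$, and $|I|\ge2ch$.

An interval on which $0\le g\le\tau$ and $g''\ge h^{s-2}/2$ has length at most $4\tau^{1/2}h^{1-s/2}<4K^{-1/2}h$. For large $K$ this is less than $ch$. So $I_\tau$ does not reach $x_0\pm ch$, and it obeys the same length bound. Since $s\le4$ and $h\ge\tau^{1/s}$,
\[
\int_{I_\tau}g''\le4\tau^{1/2}h^{s/2-2}\,h\le4\tau^{1-2/s}h\le C\tau^{1-2/s}|I| .
\]
This proves \eqref{sub}.\qed

\section{A capacity estimate}\label{appB}

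We prove Lemma~\ref{lem:cap}. From $0\le\gamma(x)+\nabla\gamma(x)\cdot z+C|z|^2$ for all $z$ we get Glaeser's inequality $|\nabla\gamma|^2\le C\gamma$. Hence $a=a_0\sqrt\gamma$ is $1$-Lipschitz for a constant $a_0>0$. All curves below are rectifiable and lie in $\overline{B'}$. The \emph{$a$-length} of a curve is $\int a^{-1}|dx|$. It bounds the change of $\log a$ along the curve.

The following is a version of the porosity estimates of \cite{JM,KR}.

\begin{lemma}\label{lem:por}
Let $T\ge L\ge1$. Consider the points $x$ that can be joined, by a curve of $a$-length at most $T$, to a point $x^*$ with $a(x^*)\ge e^La(x)$. They lie in a Borel set $A(L,T)$ with
\[
|A(L,T)|\le C\,(T^{d-1}/L^d)^7 .
\]
\end{lemma}

\begin{proof}
Put $\theta=L/(8T)$. Let $B^*$ be a fixed ball containing all points within distance $\sup a$ of $B'$. Define
\[
\mathcal J(x)=\int_{B^*}k_z(x-z)\,dz,\qquad k_z(v)=\Big(\frac\theta{a(z)}\Big)^{d-1}\frac{\mathbf 1\{|v|\le a(z)/\theta\}}{|v|}.
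\]
Each $k_z$ is radially nonincreasing, and its integral depends only on $d$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $g\ge0$ we get, by \cite[Ch.~I and~III]{St},
\[
\int\mathcal Jg\le C\int_{B^*}\mathcal Mg\le C\|g\|_{L^{7/6}} .
\]
Thus $\|\mathcal J\|_{L^7}\le C$. By Chebyshev's inequality it suffices to show that $\mathcal J(x)\ge c\,\theta^{d-1}L$ for each $x$ in the statement.

We have $|x^*-x|\ge(e^L-1)a(x)\ge e^{L/2}a(x)$. So the curve meets the sphere $S_t=\{z:|z-x|=t\}$ for every $t\in[a(x),e^{L/2}a(x)]$. This range has measure $L/2$ with respect to $dt/t$. Call $t$ \emph{bad} if $a<2\theta t$ at all points of the curve on $S_t$. The $a$-length of the curve is at least $\int_{\rm bad}dt/(2\theta t)$, so the bad radii have measure at most $2\theta T=L/4$.

For any other $t$ in the range there is $z_t\in S_t\cap\overline{B'}$ with $2\theta t\le a(z_t)\le a(x)+t\le2t$. The cap $\{z\in S_t:|z-z_t|\le a(z_t)/2\}$ has area at least $c\,a(z_t)^{d-1}$, and on it $\theta t\le a\le\frac32a(z_t)$. Integration in polar coordinates about $x$ gives $\mathcal J(x)\ge c\,\theta^{d-1}L/4$.
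\end{proof}

Now put
\[
T_j=8^{-j}n^{d/(d-1)},\qquad n_j=2^{-j}n .
\]
There are finitely many $j\ge0$ with $T_j\ge n_j$. They satisfy $4^j\le n$, so that $n_{j+1}\ge\sqrt n/2\ge1$. For these $j$ let $A_j=A(n_{j+1},T_j)$. Since $T_j^{d-1}/n_{j+1}^d=2^d2^{(3-2d)j}\le2^{d-j}$, we have $|A_j|\le C2^{-7j}$. The bounded Borel function
\[
\psi=\frac1a\Big(\frac1{T_0}+\max_j\frac{\mathbf 1_{A_j}}{T_{j+1}}\Big)
\]
therefore satisfies
\begin{equation}\label{metric}
\int_{B'}\gamma\psi^2\le\frac C{T_0^2}\Big(1+\sum_j64^j2^{-7j}\Big)\le Cn^{-2d/(d-1)} .
\end{equation}

Put $a_*=a_0e^{-n}$, so that $\{a\le a_*\}=\{\gamma\le e^{-2n}\}$. We claim that $\int\psi\,|dx|\ge1$ along every curve from $\partial B'$ to this set. We may stop the curve when $a$ first equals $a_*$. For each $j\ge0$, let $\Gamma_j$ be the final arc that starts at the last point where $a=a_*e^{n_j}$, and let $\tau_j$ be its $a$-length. Then $a\le a_*e^{n_j}$ on $\Gamma_j$, and $\tau_j\ge n_j$.

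If $\tau_0\ge T_0$, the claim follows from the first term of $\psi$. Otherwise, since $\tau_j\ge n_j>T_j$ for large $j$, there is $j$ with $\tau_j<T_j$ and $\tau_{j+1}\ge T_{j+1}$. In particular $T_j>n_j$. Every $x\in\Gamma_{j+1}$ is joined by an arc of $a$-length at most $T_j$ to the initial point of $\Gamma_j$, where $a\ge e^{n_{j+1}}a(x)$. Hence $\Gamma_{j+1}\subset A_j$, and the integral of $\psi$ over $\Gamma_{j+1}$ is at least $\tau_{j+1}/T_{j+1}\ge1$.

For $x\in\overline{B'}$ define
\[
\zeta(x)=\min\Big\{1,\ \inf\int\psi\,|dx|\Big\},
\]
where the infimum is over curves from $\partial B'$ to $x$, and put $\zeta=0$ elsewhere. Then $\zeta$ is Lipschitz, $|\nabla\zeta|\le\psi$ almost everywhere, and $\zeta=1$ on $\{\gamma\le e^{-2n}\}$. Lemma~\ref{lem:cap} follows from \eqref{metric}.\qed

\end{document}
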